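# Balancing Sequential Experiments without Changing the Design of Any Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants often enroll in groups, and each group must be randomized on arrival under its own constraints. Sequential rerandomization balances covariates by altering these group-level designs. We show that balance can be obtained without altering them. Our online method, CORTEX, gives every group exactly its prescribed assignment distribution and only correlates different groups. It applies to nondegenerate designs whose exponential tilts have bounded covariance. These include complete, stratified and cluster-level randomization with unequal arms, and arbitrary designs on groups of bounded size. The covariates may be any sequence that does not react to earlier assignments.

With suitable tuning, the covariance of the cumulative imbalance grows logarithmically in the number of groups, while no sum of group-level statistics has its variance inflated by more than a prescribed factor $1/(1-\varepsilon)$. When the largest group leverage vanishes, which permits $o(n)$ covariates, the exactly unbiased, unadjusted estimator is asymptotically at least as precise as oracle regression adjustment. Under a further Lindeberg-type condition it has a normal approximation. For bounded groups and fixed accuracy, the running time is linear in the size of the data.

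## 1 Introduction

Rerandomization improves an experiment by discarding assignments with a large Mahalanobis distance between the arms [22]. If the covariates explain a fraction $R^2$ of the variance of the treatment effect estimator, an ideal rerandomization removes that entire fraction. Approaching this ideal by rejection sampling requires a number of draws exponential in the number $p$ of covariates [23].

Faster methods search by switching treated and control units [25, 21]. The BRAIN method of Lu, Liu, Lin and Wang [20] aims at one fast procedure for sequential [24], stratified and cluster experiments. Its unbiasedness rests on the symmetry between $W$ and $1-W$, and therefore needs equal arms. Its variance bound also assumes additive effects and exact normality. Moreover, a small arriving group may have no assignment that meets the threshold.

Discrepancy theory gives guarantees without distributional assumptions. The Gram–Schmidt walk design [16] nearly attains the ideal variance, but needs all covariates in advance. Rounding under hard constraints is studied in [5, 12]. Online balancing algorithms [2, 19, 18, 1] have been adapted to experiments [4] and to choices among several vectors [15]. The best of their imbalance bounds do not grow with the number of arrivals. However, treating a group as one such choice gives a bound in terms of its longest possible imbalance vector, whose squared length can exceed our measure of group size by a factor proportional to the number of units. These bounds also lose constant or logarithmic factors on the part of the outcome that the covariates do not explain, so they do not give the ideal variance. In covariate-adaptive randomization, unequal allocation can distort the assignment probabilities. Fang and Ma [13] remove this shift asymptotically for independent, identically distributed covariates of fixed dimension.

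We treat sequential balancing as a coupling problem. Suppose the protocol prescribes a distribution $\mu_k$, with mean $\pi_k$, for the assignment $W_k$ of group $k$, whose covariate matrix is $X_k$. The task is

$$
\begin{aligned}
\textbf{keep small}\quad & S_k=\textstyle\sum_{j\le k}X_j^T(W_j-\pi_j)\ \text{ for every }k,\\
\textbf{subject to}\quad & W_k\sim\mu_k\text{ exactly, with }W_k\text{ chosen before group }k+1\text{ is seen}.
\end{aligned}
$$

Every solution respects the hard constraints and preserves all joint assignment probabilities within a group. We propose COupled Randomization via Tilting with EXact group designs (CORTEX). Under a bound on the tilted covariances of the designs (Condition 1), we prove the following.

1. The groups have exactly the prescribed laws and are nearly independent (Theorem 1).
2. For $K$ groups with $\|X_k\|\le\xi$ in operator norm, every $S_k$ can be given covariance $O(\xi^2\log K)$, whatever $p$ is. This is optimal up to the logarithm (Theorem 2 and Proposition 1).
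3. When group leverages vanish, the variance reduction is at least $R^2-o(1)$, with no outcome model and no need for equal arms (Theorem 3).
4. If no group dominates the outcomes, the estimator has a normal approximation with an error bound free of $p$. Under the regularity conditions of Corollary 1, this gives conservative Wald intervals (Theorem 4).

A few large groups cannot keep their laws and also be balanced at every stage. For stratified and cluster experiments, Theorem 5 covers that case by splitting groups, while preserving treatment counts and probabilities.

The construction combines two known ideas. Within a group, we reveal the assignment gradually by stochastic localization [10], in its Bayesian form [9]. Across groups, we use linear feedback [2] that preserves a Gaussian distribution, in the spirit of [19, 8]. Related offline methods use correlated Gaussian scores [14] or many small, nearly independent steps [5]. The new step is to keep a separate Gaussian memory for each localization round. The computation can then be executed group by group, as enrollment requires, and analyzed round by round, where it is exactly Gaussian.

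## 2 Problem Setup

**The Neyman–Rubin Framework.** The $n$ units arrive in $K$ groups of sizes $n_1,\ldots,n_K$. Group $k$ has covariates $X_k\in\mathbb R^{n_k\times p}$ and a design $\mu_k$ on $\{0,1\}^{n_k}$, with mean $\pi_k$ and covariance $\Sigma_k$. These are nonrandom and are revealed when the group arrives. The *base design* draws the groups independently.

Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$, observed outcome $Y_i$, and treatment probability $\pi_i\in(0,1)$. The index $i$ always refers to units, and $j,k$ to groups. We estimate $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$ by

$$
\widehat\tau=\frac1n\sum_i\left\{\frac{W_iY_i}{\pi_i}-\frac{(1-W_i)Y_i}{1-\pi_i}\right\}.
$$

This is the difference in means when all groups are completely randomized with the same treated fraction. Its error is

$$
\widehat\tau-\tau=\sum_ku_k^T(W_k-\pi_k),\qquad u_i=\frac1n\left\{\frac{Y_i(1)}{\pi_i}+\frac{Y_i(0)}{1-\pi_i}\right\}.
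$$

Since $W_k-\pi_k$ lies in the range of $\Sigma_k$, we replace $u_k$ and the columns of $X_k$ by their projections onto that range. Under complete randomization, this centers them within the group.

**Balance and the Ideal Variance.** Write $\|x\|_C^2=x^TCx$, let $\Sigma$ be block diagonal with blocks $\Sigma_k$, and let $X$ and $u$ stack the groups. Under the base design, $S_k$ has covariance $V_k=\sum_{j\le k}X_j^T\Sigma_jX_j$, and $\widehat\tau$ has variance $V_{\rm B}=\|u\|_\Sigma^2$. We assume $V_K\succ0$ and $V_{\rm B}>0$. The Mahalanobis distance is $M=S_K^TV_K^{-1}S_K$. Define $R^2$ by

$$
(1-R^2)V_{\rm B}=\min_\beta\|u-X\beta\|_\Sigma^2 .
$$

This is the base variance of $\widehat\tau-\beta^TS_K$ at the best coefficient $\beta$, which depends on unobserved outcomes.

**Tilted Designs.** For $y\in\mathbb R^{n_k}$, let $\mu_{k,y}(w)\propto\mu_k(w)e^{y^Tw}$, and let $\Gamma_k(y)$ be its covariance. We use two conditions.

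**Condition 1** (stable designs). *There are known constants $\kappa\ge1/4$ and $\sigma\in(0,1/4]$ such that $\Gamma_k(y)\preceq\kappa I$ for all $k,y$, and every nonzero eigenvalue of every $\Sigma_k$ is at least $\sigma$.*

The first requirement is the semi-log-concavity of [11]. Complete and stratified randomization satisfy it with $\kappa=1/2$ at all group sizes (Section 4.1).

**Condition 2** (envelope). *The positive definite matrices $H_1\preceq H_2\preceq\cdots$ satisfy $X_k^TX_k\preceq H_k$. Each $H_k$ is nonrandom and is available when group $k$ arrives.*

One can always take $H_k=\xi_k^2I$, where $\xi_k>0$ is a nondecreasing upper bound on $\|X_k\|$. A number $h$ is a *leverage bound* if $H_K\preceq hV_K$.

For example, take independent standard normal covariates with $p=o(n)$, and completely randomized groups with treated fractions bounded away from 0 and 1. Standard singular value bounds give $h=O((p+\max_kn_k+\log n)/n)$ with probability tending to one. Groups may therefore be much smaller than $p$.

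## 3 The CORTEX Method

### 3.1 The CORTEX Algorithm

There are two hyperparameters $\varepsilon,\delta\in(0,1/4]$. The first limits the dependence between groups. The second controls the fraction of imbalance left uncorrected. Set $C_0=0$ and

$$
\eta=\frac\delta\kappa,\qquad T=\left\lceil\frac8\eta\log\frac1{\sigma\delta}\right\rceil,\qquad s=\eta T,\qquad \theta=\delta\sqrt{\frac\sigma s},\qquad C_k=\frac{\kappa^2}{4\varepsilon}H_k .
$$

Then $s\le9\log(1/(\sigma\delta))$ and $\theta\le\kappa$.

> **Algorithm 1: CORTEX**
>
> Set the memories $z_1=\cdots=z_T=0\in\mathbb R^p$. All draws use fresh randomness.
>
> When group $k$ arrives, set $y=0\in\mathbb R^{n_k}$. For $t=1,\ldots,T$:
>
> 1. Draw $\nu\sim N(0,C_k-C_{k-1})$ and set $z_t\leftarrow z_t+\nu$.
> 2. Obtain $G$ from $\Gamma_k(y)$ by raising all eigenvalues below $\theta$ to $\theta$. Set $A=X_k^TG$ and $D=I-\frac14A^TC_k^{-1}A$.
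> 3. Draw $g\sim N(0,I)$ and set $b=-\frac12A^TC_k^{-1}z_t+D^{1/2}g$.
> 4. Set $z_t\leftarrow z_t+Ab$.
> 5. Draw a provisional assignment $W'\sim\mu_{k,y}$ and set $y\leftarrow y+\eta(W'-\frac12\mathbf 1)+\sqrt\eta\,b$.
>
> After round $T$, **output** $W_k\sim\mu_{k,y}$.

Condition 2 gives

$$
X_kC_k^{-1}X_k^T\preceq\frac{4\varepsilon}{\kappa^2}I,\qquad\text{and hence}\qquad(1-\varepsilon)I\preceq D\preceq I. \tag{1}
$$

In each round, the group's expected imbalance moves by about $\sqrt\eta\,Ab$. Step 4 records this movement, and step 3 makes later groups counteract it. The coefficients are chosen so that $b$ remains exactly standard normal. Viewed alone, a group therefore runs an unmodified sampler for its design.

The algorithm does not use $K$, so all finite-sample results also apply at interim analyses. Rerunning it on the recorded covariates gives independent assignments for the Fisher randomization test. For groups of bounded size and $H_k=\xi_k^2I$, one complete assignment costs $O(npT)$ arithmetic operations. Here $T$ depends only on $\kappa,\sigma,\delta$.

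### 3.2 Statistical Properties of CORTEX

Theorems 1–4 assume Conditions 1 and 2, and concern assignments generated by Algorithm 1. Write $q=1/(1-\varepsilon)$. All proofs are in the Appendix.

**Theorem 1** (exact designs and near-independence). *Every $W_k$ has law $\mu_k$. In particular, $\mathbb E[\widehat\tau]=\tau$. For all real functions $f_1,\ldots,f_K$,*

$$
\mathbb E\prod_k|f_k(W_k)|\le\prod_k\big(\mathbb E|f_k(W_k)|^q\big)^{1/q}, \tag{2}
$$

$$
\operatorname{Var}\Big[\sum_kf_k(W_k)\Big]\le q\sum_k\operatorname{Var}[f_k(W_k)], \tag{3}
$$

$$
\operatorname{Var}\big[\mathbb E[f_k(W_k)\mid W_1,\ldots,W_{k-1}]\big]\le\varepsilon\operatorname{Var}[f_k(W_k)]. \tag{4}
$$

By (2), every Chernoff bound for a sum over independent groups remains valid when raised to the power $1-\varepsilon$. By (3), $\operatorname{Var}[\widehat\tau]\le qV_{\rm B}$ even if the covariates are useless. By (4), an observer of past assignments can predict little about the next one.

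**Theorem 2** (balance). *For every $k$,*

$$
\operatorname{Cov}[S_k]\preceq\frac{s\kappa^2}{\varepsilon}H_k+7\delta V_k .
$$

*In particular, if $H_k=\xi^2I$ for all $k$ and $\delta=1/(4K)$, then for all $k\le K$,*

$$
\operatorname{Cov}[S_k]\preceq\left(\frac{9\kappa^2}{\varepsilon}\log\frac{4K}\sigma+2\kappa\right)\xi^2I .
$$

The corresponding bound for independent groups is $K\kappa\xi^2I$. The next result parallels the bound $(1-a/p)R^2$ stated in [20] for the threshold $M\le a$.

**Theorem 3** (variance reduction). *For every leverage bound $h$ and all potential outcomes,*

$$
\frac{V_{\rm B}-\operatorname{Var}[\widehat\tau]}{V_{\rm B}}\ge\left(1-\frac{s\kappa^2h}{\varepsilon}\right)R^2-2\varepsilon-10\delta .
$$

For fixed $\kappa,\sigma$ and small $h$, the choice $\varepsilon=\delta=\sqrt{h\log(1/h)}$ gives a reduction of at least $R^2-O(\sqrt{h\log(1/h)})$.

**Theorem 4** (normal approximation). *Let $\ell=\max_k\|u_k\|^2/V_{\rm B}$. There is a centered normal variable $Z$, on the same probability space, such that*

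$$
\frac{\mathbb E(\widehat\tau-\tau-Z)^2}{V_{\rm B}}\le14\delta+\frac{24\kappa}{\delta}\sqrt{\frac{s\varepsilon}\sigma}+6\kappa\sqrt{s\ell}.
$$

For confidence intervals, let $\widehat V_{\rm B}$ be a variance estimator for the base design that is a sum of group-level terms, such as Neyman's. Define

$$
\widehat u_i=\frac{Y_i}n\left\{\frac{W_i}{\pi_i^2}+\frac{1-W_i}{(1-\pi_i)^2}\right\},\qquad \widehat c=X^T\Sigma\widehat u,\qquad \widehat v=\big(\widehat V_{\rm B}-\widehat c^{\,T}V_K^{-1}\widehat c\big)_+ .
$$

**Corollary 1.** *Consider a sequence of experiments satisfying Conditions 1 and 2, with fixed $\kappa,\sigma$ and known leverage bounds $h\to0$. Run CORTEX with $\varepsilon=h^{1/2}$ and $\delta=h^{1/8}$.*

*(a) $\operatorname{Var}[\widehat\tau]\le(1-R^2+o(1))V_{\rm B}$.*

*(b) If $\ell\log(1/h)\to0$, then $\mathbb E(\widehat\tau-\tau-Z)^2=o(V_{\rm B})$ for a centered normal $Z$.*

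*(c) In addition to the condition in (b), suppose that the outcomes are uniformly bounded, and that $\pi_i$, $1-\pi_i$, $nV_{\rm B}$ and $1-R^2$ are bounded away from zero. Suppose that under the base design $\widehat V_{\rm B}$ has mean at least $V_{\rm B}$ and variance $o(V_{\rm B}^2)$. Then $\widehat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{\widehat v}$ has asymptotic coverage at least $1-\alpha$.*

Small leverage is necessary for balance at every stage, and Condition 1 cannot be weakened to a bound at $y=0$ alone.

**Proposition 1.** *(a) Under Condition 1, every coupling of $\mu_1,\ldots,\mu_K$, online or offline, satisfies*

$$
\max_k\|\operatorname{Cov}[S_k]\|\ge\frac\sigma4\max_k\|X_k\|^2 .
$$

*(b) For every $K$, there are designs with $\Sigma_k=I/4$ and covariates with leverage bound $4/K$ such that every feasible assignment has $M\ge(1-1/K)p$.*

Since $\mathbb E[M]=p$ under the base design, almost no balancing is possible in (b).

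## 4 CORTEX for Structured Randomized Experiments

### 4.1 Sequential Experiments with Constraints within Groups

**Proposition 2.** *The bound $\Gamma_k(y)\preceq\kappa I$ holds with:*

- *$\kappa=1/4$ for independent coin flips with any probabilities;*
- *$\kappa=1/2$ for complete or stratified randomization with any treatment counts;*
- *$\kappa=1$ for the uniform distribution on the bases of any matroid;*
- *$\kappa=n_k/4$ for an arbitrary design.*

For complete and stratified randomization, dynamic programming over the number treated samples from $\mu_{k,y}$ and computes $\Gamma_k(y)$ in $O(n_k^3)$ operations.

In a cluster experiment, each cluster acts as one unit carrying its covariate and outcome totals. In a multi-arm experiment, there is one indicator for each unit and arm, and $n_k$ counts indicators. Theorems 1–4 apply because their proofs allow an arbitrary vector $u$. Theorem 1 also covers interference within groups, since the functions $f_k$ are arbitrary.

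### 4.2 Stratified and Cluster Experiments with Large Groups

Now let each stage consist of completely randomized strata of any size, with treated fractions in $[\rho,1-\rho]$ for some $\rho>0$. A single stage is allowed, and the units may be clusters. Suppose every covariate row has norm at most a known $\xi$, and put $h_0=\xi^2/\lambda_{\min}(V_K)$.

Fix an integer $B\ge2$. A stratum with fewer than $2B$ units forms one block. Split each larger stratum uniformly at random into blocks of predetermined sizes in $[B,2B)$. If its treated fraction is $\pi$ and the cumulative block sizes are $c_l$, give block $l$ the treatment count $\lfloor\pi c_l\rfloor-\lfloor\pi c_{l-1}\rfloor$. Run CORTEX with the completely randomized blocks as groups, using $\kappa=1/2$, $\sigma=1/(2B)$ and $H_k=2B\xi^2I$.

**Theorem 5.** *This procedure is sequential, meets every stratum's treatment count, and gives $\mathbb E[\widehat\tau]=\tau$. With $V_{\rm B}$, $R^2$ and $h_0$ defined by the original stratified design,*

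$$
\frac{V_{\rm B}-\operatorname{Var}[\widehat\tau]}{V_{\rm B}}\ge\left(1-\frac{sBh_0}{2\varepsilon}\right)R^2-2\varepsilon-10\delta-\frac2{\rho B^2}.
$$

If $\rho$ is fixed and $h_0\to0$, taking $B=\lceil h_0^{-1/5}\rceil$ and $\varepsilon=\delta=B^{-2}$ gives a reduction of at least $R^2-o(1)$. This holds for any number and sizes of stages and strata.

## 5 Conclusion

When group designs are stable and no group has appreciable leverage, weak dependence between groups is enough to deliver the precision of ideal rerandomization. CORTEX creates this dependence online and leaves every group's design intact.

**Limitations.** The covariates and designs must not react to earlier assignments, which excludes response-adaptive trials. Efficient implementation needs exact samples and covariances of tilted designs, and we do not provide these for general matroids. We do not know whether the logarithm in Theorem 2 is necessary for general groups. The constants are not optimized, and we report no simulations, so we make no claim about speed or precision relative to BRAIN in small trials.

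## References

[1] I. Aden-Ali. Optimal online discrepancy minimization in linear time. Preprint, 2026.

[2] R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[3] N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Math. J.*, 2021.

[4] D. Arbour, D. Dimmery, T. Mai and A. Rao. Online balanced experimental design. *ICML*, 2022.

[5] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

[8] S. Chewi, P. Gerber, P. Rigollet and P. Turner. Gaussian discrepancy: A probabilistic relaxation of vector balancing. *Discrete Appl. Math.*, 2022.

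[9] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[11] R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. *J. Funct. Anal.*, 2022.

[12] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[13] H. Fang and W. Ma. A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648, 2026.

[14] W. Guo, T. Liang and P. Toulis. Gaussianized design optimization for covariate balance in randomized experiments. Preprint, 2025.

[15] D. Halpern, A. Psomas, P. Verma and D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.

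[16] C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 2024.

[17] A. N. Kolmogorov and Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 1960.

[18] J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.

[19] Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

[20] J. Lu, D. Liu, Z. Lin and X. Wang. Fast rerandomization via the BRAIN. arXiv:2312.17230.

[21] J. Lu, T. Zhang and K. Zhu. Fast rerandomization for balancing covariates in randomized experiments: A Metropolis–Hastings framework. arXiv:2602.07613, 2026.

[22] K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Ann. Statist.*, 2012.

[23] Y. Wang and X. Li. Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.*, 2022.

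[24] Q. Zhou, P. A. Ernst, K. L. Morgan, D. B. Rubin and A. Zhang. Sequential rerandomization. *Biometrika*, 2018.

[25] K. Zhu and H. Liu. Pair-switching rerandomization. *Biometrics*, 2023.

## Appendix: Additional Theoretical Results and Proofs

We first study one round across all groups (A.1), then the dependence between groups (A.2), and then one group across all rounds (A.3). The main results follow in A.4–A.6. We use three published facts.

- **(F1)** [7] If $b_1,\ldots,b_K$ are jointly Gaussian, each is standard normal, and their joint covariance is at most $qI$, then $\mathbb E\prod_kf_k(b_k)\le\prod_k(\mathbb Ef_k(b_k)^q)^{1/q}$ for nonnegative $f_k$.
- **(F2)** (Gebelein's inequality for vectors [17]) The absolute correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation.
- **(F3)** [6] Under a density $e^{-\psi}$ with $\nabla^2\psi\succeq cI\succ0$, every smooth $f$ satisfies $c\operatorname{Var}[f]\le\mathbb E\|\nabla f\|^2$.

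### A.1 One Round

Fix deterministic matrices $0\preceq G_k\preceq\kappa I$, and define $A_k,D_k$ as in step 2. Put $\Delta_k=C_k-C_{k-1}$. Starting from $z_0=0$, with independent $\nu_k\sim N(0,\Delta_k)$ and $g_k\sim N(0,I)$, set

$$
z_k^-=z_{k-1}+\nu_k,\qquad b_k=-\tfrac12A_k^TC_k^{-1}z_k^-+D_k^{1/2}g_k,\qquad z_k=z_k^-+A_kb_k .
$$

Given vectors $v_k$ and $\beta$, define backwards from $\beta_K=\beta$

$$
w_k=v_k+A_k^T\beta_k,\qquad\beta_{k-1}=\beta_k-\tfrac12C_k^{-1}A_kw_k. \tag{5}
$$

**Lemma 1.**

*(a) $b_k\sim N(0,I)$, and both $z_k^-$ and $z_k$ have law $N(0,C_k)$. The canonical correlations of $b_k$ with either vector are at most $\sqrt\varepsilon$.*

*(b) $\operatorname{Var}\big[\sum_k(v_k+A_k^T\beta)^Tb_k\big]\le q\sum_k\|v_k\|^2+4\|\beta\|_{C_K}^2$.*

*(c) If $\beta=0$, this variance equals $\sum_kv_k^Tw_k$, and it is positive unless all $v_k$ vanish. Moreover, $\sum_k\|w_k\|^2\le q^2\sum_k\|v_k\|^2$.*

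*Proof.* All vectors are centered and jointly Gaussian. Suppose inductively that $z_k^-$ has covariance $C_k$. Then $\operatorname{Cov}[b_k]=(I-D_k)+D_k=I$ and $\operatorname{Cov}[z_k^-,b_k]=-A_k/2$. Hence

$$
\operatorname{Cov}[z_k]=C_k-A_kA_k^T+A_kA_k^T=C_k,\qquad\operatorname{Cov}[z_k,b_k]=A_k/2 .
$$

By (1), $\|C_k^{-1/2}A_k/2\|\le\sqrt\varepsilon$. This proves (a).

Substitution gives $v_k^Tb_k+\beta_k^Tz_k=w_k^TD_k^{1/2}g_k+\beta_{k-1}^T(z_{k-1}+\nu_k)$. Sum over $k$ and use $\sum_kA_kb_k=z_K-\sum_k\nu_k$ to obtain

$$
\sum_k(v_k+A_k^T\beta)^Tb_k=\sum_kw_k^TD_k^{1/2}g_k+\sum_k(\beta_{k-1}-\beta)^T\nu_k. \tag{6}
$$

Let $\mathcal E=\sum_k\|w_k\|_{D_k}^2$ and $\mathcal B=\sum_k\|\beta_{k-1}\|_{\Delta_k}^2$. Expanding (5) gives

$$
\|\beta_{k-1}\|_{C_k}^2-\|\beta_k\|_{C_k}^2=v_k^Tw_k-\|w_k\|_{D_k}^2 .
$$

Summing, we get $\mathcal E+\mathcal B=\|\beta\|_{C_K}^2+\sum_kv_k^Tw_k$. The variance of (6) is therefore at most

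$$
\mathcal E+2\mathcal B+2\|\beta\|_{C_K}^2=4\|\beta\|_{C_K}^2+\sum_k\big(2v_k^Tw_k-\|w_k\|_{D_k}^2\big).
$$

Each summand is at most $q\|v_k\|^2$ by (1), which proves (b).

If $\beta=0$, the variance is $\mathcal E+\mathcal B=\sum_kv_k^Tw_k$. At the last $k$ with $v_k\ne0$ we have $w_k=v_k$, so $\mathcal E>0$. Finally, $q^{-1}\sum_k\|w_k\|^2\le\mathcal E\le\sum_kv_k^Tw_k$, and Cauchy–Schwarz completes (c). ∎

### A.2 Dependence between Groups

From now on, a subscript $kt$ denotes group $k$ and round $t$. Generate each provisional assignment from an independent uniform seed $U_{kt}$, and the output from a seed $U_{k,T+1}$. Let $\mathcal F_t$ be generated by all inputs $\nu,g,U$ of rounds at most $t$, **for all groups**.

The memory $z_t$ is used only in round $t$. By induction on $t$, all matrices $G_{kt}$ are therefore $\mathcal F_{t-1}$-measurable. Conditionally on $\mathcal F_{t-1}$, round $t$ is exactly the system of Lemma 1, and its seeds are independent of its Gaussian vectors.

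Define the *trajectory* of group $k$ by

$$
\omega_k=(b_{k1},U_{k1},\ldots,b_{kT},U_{kT},U_{k,T+1}).
$$

It determines all $y_{kt}$, all $G_{kt}$ and $W_k$. Let $\mathbf z_k^-=(z_{kt}^-)_{t\le T}$ and $\mathbf z_k=(z_{kt})_{t\le T}$.

**Lemma 2.**

*(a) The entries of $\omega_k$ are independent standard normal vectors and uniform variables.*

*(b) Inequality (2) holds for arbitrary measurable functions $f_k(\omega_k)$, and (3) holds for square-integrable ones.*

*(c) A square-integrable function of $\omega_k$ has absolute correlation at most $\sqrt\varepsilon$ with any square-integrable function of $\mathbf z_k$. The same holds with $\mathbf z_k^-$ in place of $\mathbf z_k$.*

*Proof.* By Lemma 1(a), the conditional law of $(b_{kt},U_{kt})$ given $\mathcal F_{t-1}$ is a fixed product law. This proves (a).

For (b), let $F_{kt}=(\mathbb E[|f_k|^q\mid\mathcal F_t])^{1/q}$. It depends only on the first $t$ rounds of $\omega_k$. Condition on $\mathcal F_{t-1}$. By Lemma 1(b), the joint covariance of $(b_{kt})_k$ is at most $qI$. Integrate out the independent seeds, and then apply (F1) and Jensen's inequality. This gives

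$$
\mathbb E\Big[\prod_kF_{kt}\,\Big|\,\mathcal F_{t-1}\Big]\le\prod_kF_{k,t-1}.
$$

For $t=T+1$, independence and Jensen's inequality suffice. Iterating proves (2).

Now apply (2) to $1+\lambda f_k$, with $f_k$ bounded and centered. Comparing the terms of order $\lambda^2$ gives $2\sum_{j<k}\mathbb E[f_jf_k]\le(q-1)\sum_k\mathbb E[f_k^2]$. This is (3), and it extends to $L^2$ by density.

For (c), decompose centered functions $f(\omega_k)$ and $\psi(\mathbf z_k)$ into martingale differences $f_t,\psi_t$ along $(\mathcal F_t)$. The conditional law of $z_{kt}$ given $\mathcal F_{t-1}$ is also fixed. So, given $\mathcal F_{t-1}$, the difference $\psi_t$ is a function of $z_{kt}$ and $f_t$ is a function of $(b_{kt},U_{kt})$. Integrate out the seed and apply (F2) with Lemma 1(a). Then

$$
|\mathbb E[f\psi]|\le\sum_t|\mathbb E[f_t\psi_t]|\le\sqrt\varepsilon\sum_t\|f_t\|_{L^2}\|\psi_t\|_{L^2}\le\sqrt\varepsilon\,\|f\|_{L^2}\|\psi\|_{L^2}.
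$$

The same argument applies to $\mathbf z_k^-$. ∎

### A.3 One Group

Fix a group and drop its index. Let $m_t$ and $\Gamma_t$ be the mean and covariance of $\mu_{y_t}$, and put

$$
\Lambda_t=\operatorname{Cov}[m_t\mid\mathcal F_{t-1}],\qquad P_t=\Gamma_{t-1}-\Lambda_t .
$$

Define $\Psi$ and $\Psi'$ by

$$
W-\pi=\sqrt\eta\sum_{t=1}^TP_tb_t+\Psi=\sqrt\eta\sum_{t=1}^TG_tb_t+\Psi'. \tag{7}
$$

For a sequence of random matrices $J_t$, write $[J]_u^2=\eta\sum_{t=1}^T\mathbb E\|J_tu\|^2$.

**Lemma 3.** *The output $W$ has law $\mu$. The vector $\Psi$ is a sum of $(\mathcal F_t)$-martingale differences, and for $t\le T$ the $t$-th is conditionally uncorrelated with $b_t$. For $u$ in the range of $\Sigma$ and $v=u^T\Sigma u$,*

$$
[P]_u^2\le v,\qquad[G-P]_u^2\le4\delta^2v,\qquad\operatorname{Var}[u^T\Psi]\le4\delta v,\qquad\operatorname{Var}[u^T\Psi']\le5\delta v .
$$

*Proof.* **The law of the output.** Draw $W^*\sim\mu$, and given $W^*$ draw independent observations $o_t\sim N(\eta(W^*-\frac12\mathbf 1),\eta I)$. Since $\|w-\frac12\mathbf 1\|$ is constant on the cube, the likelihood of $o_t$ is proportional to $e^{o_t^Tw}$. The posterior after $t$ observations is thus $\mu_{o_1+\cdots+o_t}$.

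By Lemma 2(a), step 5 draws the next observation from its predictive law, and the output is a draw from the last posterior. So $(y_1,\ldots,y_T,W)$ has the joint law of the partial sums and $W^*$. In particular, $W\sim\mu$.

**The linear part.** The update is the predictive law also conditionally on $\mathcal F_{t-1}$. Hence $m_t$ is a martingale, and the law of total covariance gives $\mathbb E[\Gamma_t\mid\mathcal F_{t-1}]=P_t$. The Jacobian of the tilted mean is $\Gamma(y)$, so Gaussian integration by parts gives $\mathbb E[m_tb_t^T\mid\mathcal F_{t-1}]=\sqrt\eta P_t$.

The martingale differences of $\Psi$ are $m_t-m_{t-1}-\sqrt\eta P_tb_t$ and, in the last step, $W-m_T$. They have the stated orthogonality, and consequently

$$
v=[P]_u^2+\operatorname{Var}[u^T\Psi]. \tag{8}
$$

**The variance left after round $T$.** Given $W$, the indicators $1\{y_{T,i}>0\}$ independently differ from $W_i$ with probability $e_0=\Phi(-\sqrt s/2)\le\frac12e^{-s/8}\le1/32$. The variables $(1\{y_{T,i}>0\}-e_0)/(1-2e_0)$ are then conditionally independent and unbiased for $W_i$. Their conditional variance is $e_0(1-e_0)/(1-2e_0)^2\le2e_0\le\sigma\delta$. The posterior mean has no larger squared error, so

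$$
v_T:=\mathbb E[u^T\Gamma_Tu]\le\sigma\delta\|u\|^2\le\delta v .
$$

Also, $\sum_t\mathbb E[u^T\Lambda_tu]=v-v_T$.

**The nonlinear part.** Given $\mathcal F_{t-1}$, the vector $x=(y_t-y_{t-1})/\sqrt\eta$ has density proportional to

$$
e^{-\|x\|^2/2}\sum_w\mu_{y_{t-1}}(w)\,e^{\sqrt\eta\,x^T(w-\mathbf 1/2)} .
$$

Its negative logarithm has Hessian $I-\eta\Gamma(y_{t-1}+\sqrt\eta x)\succeq(1-\delta)I$. By (F3),

$$
(1-\delta)\Lambda_t\preceq\eta\,\mathbb E[\Gamma_t^2\mid\mathcal F_{t-1}]\preceq\delta(\Gamma_{t-1}-\Lambda_t). \tag{9}
$$

Thus $\Lambda_t\preceq\delta\Gamma_{t-1}\preceq\delta\kappa I$, which gives $[\Lambda]_u^2\le\eta\delta\kappa v=\delta^2v$.

Sum the first inequality in (9) over $t$ and shift the index. Since $\Gamma_{t-1}=P_t+\Lambda_t$ and $\eta\mathbb E\|\Gamma_Tu\|^2\le\delta v_T$,

$$
(1-\delta)(v-v_T)\le[P+\Lambda]_u^2+\delta v_T .
$$

Hence $[P+\Lambda]_u^2\ge(1-2\delta)v$, and

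$$
[P]_u^2\ge(\sqrt{1-2\delta}-\delta)^2v\ge(1-4\delta)v .
$$

By (8), $\operatorname{Var}[u^T\Psi]\le4\delta v$.

Finally, $\|G_t-\Gamma_{t-1}\|\le\theta$, so $[G-P]_u\le\sqrt s\,\theta\|u\|+[\Lambda]_u\le2\delta\sqrt v$. By orthogonality, $\operatorname{Var}[u^T\Psi']\le(4\delta+4\delta^2)v\le5\delta v$. ∎

### A.4 Proofs of Theorems 1–3

**Theorem 1.** The laws are given by Lemma 3, and (2) and (3) by Lemma 2(b). Given $\mathbf z_k^-$, the assignment $W_k$ is independent of all earlier assignments. Lemma 2(c) gives $\operatorname{Var}[\mathbb E[f_k\mid\mathbf z_k^-]]\le\varepsilon\operatorname{Var}[f_k]$, and (4) follows by conditional Jensen.

**A common bound.** We claim that for all $u$ and $\beta$,

$$
\operatorname{Var}[u^T(W-\pi)]\le q\Big\{\big(\|u-X\beta\|_\Sigma+2\delta\|X\beta\|_\Sigma\big)^2+4\delta\|u\|_\Sigma^2\Big\}+\frac{s\kappa^2}\varepsilon\|\beta\|_{H_K}^2. \tag{10}
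$$

Use the first decomposition in (7) for each group. Given $\mathcal F_{t-1}$, the conditional mean of $b_{kt}$ given $(b_{jt},U_{jt})$ is linear in $b_{jt}$. So the $t$-th difference of $\Psi_j$ is conditionally uncorrelated with every $b_{kt}$. Martingale differences from distinct rounds are orthogonal. It follows that $\sum_ku_k^T\Psi_k$ is uncorrelated with the entire linear part. Its variance is at most $4q\delta\|u\|_\Sigma^2$ by Lemmas 2(b) and 3.

For the linear part, write $P_{kt}u_k=v_{kt}+A_{kt}^T\beta$, where

$$
v_{kt}=P_{kt}(u_k-X_k\beta)+(P_{kt}-G_{kt})X_k\beta .
$$

Applying Lemma 1(b) conditionally in each round bounds its variance by

$$
q\eta\sum_{k,t}\mathbb E\|v_{kt}\|^2+4s\|\beta\|_{C_K}^2 .
$$

Lemma 3 and Minkowski's inequality now give (10).

**Theorem 2.** Apply (10) to the first $k$ groups with $u=X\beta$, and use $q(4\delta^2+4\delta)\le7\delta$. For the second statement, use $V_k\preceq K\kappa\xi^2I$.

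**Theorem 3.** Take the $\beta$ that defines $R^2$. Then $\|u-X\beta\|_\Sigma^2=(1-R^2)V_{\rm B}$, $\|X\beta\|_\Sigma^2=R^2V_{\rm B}$ and $\|\beta\|_{H_K}^2\le hR^2V_{\rm B}$. Since $R\sqrt{1-R^2}\le1/2$, (10) gives

$$
\frac{\operatorname{Var}[\widehat\tau]}{V_{\rm B}}\le q(1-R^2+7\delta)+\frac{s\kappa^2h}\varepsilon R^2 .
$$

The result follows from $q-1\le2\varepsilon$ and $7q\le10$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

Let $L_t=\sum_ku_k^TG_{kt}b_{kt}$. Given $\mathcal F_{t-1}$, it is centered normal with some variance $Q_t>0$. We show that $Q_t$ is close to a constant.

**A deterministic comparison.** Fix $t$. Put $\Omega_k=G_{kt}^2$, $\bar\Omega_k=\mathbb E\Omega_k$ and $a_t=\sum_ku_k^T\bar\Omega_ku_k$. Both matrices lie between $\theta^2I$ and $\kappa^2I$. With $v_k=G_{kt}u_k$ and $\beta=0$, recursion (5) and Lemma 1(c) give

$$
e_k=u_k+X_k\beta_k,\qquad\beta_{k-1}=\beta_k-\tfrac12C_k^{-1}X_k^T\Omega_ke_k,\qquad Q_t=\sum_ku_k^T\Omega_ke_k .
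$$

Define $\bar e_k,\bar\beta_k,\bar Q_t$ in the same way with $\bar\Omega_k$ in place of $\Omega_k$. Lemma 1(c), applied to the matrices $\bar\Omega_k^{1/2}$, gives

$$
\bar Q_t\ge0,\qquad\bar E:=\sum_k\bar e_k^T\bar\Omega_k\bar e_k\le q^2a_t .
$$

**The comparison error.** Let

$$
d_k=\beta_k-\bar\beta_k,\qquad f_k=X_kd_k,\qquad\zeta_k=(\Omega_k-\bar\Omega_k)\bar e_k,\qquad F=\sum_k\mathbb E[f_k^T\Omega_kf_k].
$$

Then $\sum_k\mathbb E\|\zeta_k\|^2\le\kappa^2\bar E$, and $d_{k-1}=d_k-\frac12C_k^{-1}X_k^T(\Omega_kf_k+\zeta_k)$. Expanding and using (1),

$$
\|d_{k-1}\|_{C_k}^2-\|d_k\|_{C_k}^2\le-(1-2\varepsilon)f_k^T\Omega_kf_k-f_k^T\zeta_k+\frac{2\varepsilon}{\kappa^2}\|\zeta_k\|^2. \tag{11}
$$

Since $d_K=0$, the left sides sum to $\sum_k\|d_{k-1}\|_{\Delta_k}^2\ge0$.

The vector $\zeta_k$ is a centered function of $\omega_k$. The vector $f_k$ depends only on the $\Omega_j$ with $j>k$, so it is a function of $\mathbf z_k$ and the fresh inputs of later groups. Integrate out those inputs and apply Lemma 2(c) to each coordinate. With Cauchy–Schwarz and $\Omega_k\succeq\theta^2I$, this gives

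$$
\sum_k|\mathbb E[f_k^T\zeta_k]|\le\sqrt\varepsilon\,\frac\kappa\theta\sqrt{F\bar E}\le\frac F4+\frac{\varepsilon\kappa^2}{\theta^2}\bar E .
$$

Take expectations in (11) and sum. As $\varepsilon\le1/4$ and $\theta\le\kappa$, we obtain $F\le12\varepsilon\kappa^2\theta^{-2}\bar E$.

Now $Q_t-\bar Q_t=\sum_ku_k^T\Omega_kf_k+\sum_ku_k^T\zeta_k$. The first sum has expected absolute value at most $\sqrt{a_tF}$. The second is centered, with variance at most $q\ell V_{\rm B}\kappa^2\bar E$ by Lemma 2(b). Since $q\le4/3$,

$$
\mathbb E|Q_t-\bar Q_t|\le5\sqrt\varepsilon\,\frac\kappa\theta\,a_t+2\kappa\sqrt{\ell V_{\rm B}a_t}. \tag{12}
$$

**The normal variable.** The variables $L_t/\sqrt{Q_t}$ are independent standard normals. Hence

$$
Z=\sqrt\eta\sum_t\sqrt{\bar Q_t/Q_t}\,L_t
$$

is centered normal. Lemma 3 gives $\eta\sum_ta_t\le(1+2\delta)^2V_{\rm B}\le\frac94V_{\rm B}$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$, (12) and Cauchy–Schwarz,

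$$
\mathbb E\Big(\sqrt\eta\sum_tL_t-Z\Big)^2\le\eta\sum_t\mathbb E|Q_t-\bar Q_t|\le\Big(12\sqrt\varepsilon\,\frac\kappa\theta+3\kappa\sqrt{s\ell}\Big)V_{\rm B}.
$$

By (7), $\widehat\tau-\tau-\sqrt\eta\sum_tL_t=\sum_ku_k^T\Psi_k'$. Its second moment is at most $5q\delta V_{\rm B}\le7\delta V_{\rm B}$ by Lemmas 2(b) and 3. Theorem 4 follows from $(x+y)^2\le2x^2+2y^2$ and the definition of $\theta$. ∎

**Corollary 1.** Here $s=O(\log(1/h))$, so (a) and (b) follow from Theorems 3 and 4. Together they give $\operatorname{Var}[Z]\le(1-R^2+o(1))V_{\rm B}$.

For (c), Theorem 1 gives $\widehat V_{\rm B}\ge V_{\rm B}-o_P(V_{\rm B})$. Let $c=X^T\Sigma u$, so that $c^TV_K^{-1}c=R^2V_{\rm B}$. We have $\widehat c-c=X^T\Sigma J(W-\pi)$, where $J$ is diagonal with entries

$$
\frac1n\left\{\frac{Y_i(1)}{\pi_i^2}-\frac{Y_i(0)}{(1-\pi_i)^2}\right\}=O(1/n).
$$

Inequality (3) gives $\operatorname{Cov}[W]\preceq q\kappa I$. Also, $p=\sum_k\operatorname{tr}(\Sigma_kX_kV_K^{-1}X_k^T)\le hn/4$. Therefore

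$$
\mathbb E\|\widehat c-c\|_{V_K^{-1}}^2\le q\kappa^2p\|J\|^2=O(h/n)=o(V_{\rm B}).
$$

Thus $\widehat v\ge(1-R^2)V_{\rm B}-o_P(V_{\rm B})$. Since $1-R^2$ is bounded away from zero, the coverage follows. ∎

### A.6 Proofs of the Propositions and Theorem 5

**Proposition 1.** For (a),

$$
\sigma X_k^TX_k\preceq\operatorname{Cov}[S_k-S_{k-1}]\preceq2\operatorname{Cov}[S_k]+2\operatorname{Cov}[S_{k-1}].
$$

For (b), let $n_k=p$ be a power of two. Let $2W_k-\mathbf 1$ be a uniformly chosen row of a Hadamard matrix, multiplied by a random sign. Then $\Sigma_k=I/4$. Take each $X_k$ to be a diagonal sign matrix and $H_k=I$. Then $V_K=KI/4$, so $4/K$ is a leverage bound.

Choose the diagonal signs independently at random. For Hadamard rows $r,r'$ and $j\ne k$, Hoeffding's inequality gives

$$
\mathbb P\big(|r^TX_jX_kr'|>p/K^2\big)\le2e^{-p/(2K^4)} .
$$

For large $p$, some choice of signs avoids all of these at most $K^2p^2$ events. For that choice, every feasible assignment has $4\|S_K\|^2\ge Kp-p$, and $M=4\|S_K\|^2/K$. ∎

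**Proposition 2.** Every diagonal entry of $\Gamma(y)$ is at most $1/4$. This proves the first claim, and the last follows by taking the trace.

Under a tilt of complete randomization with $a$ treated units, two indicators are nonpositively correlated. This is Newton's inequality $E_{a-2}E_a\le E_{a-1}^2$ for the elementary symmetric polynomials in the other units' weights. The rows of $\Gamma(y)$ sum to zero, so Gershgorin's theorem gives $\Gamma(y)\preceq I/2$. Stratification makes the matrix block diagonal with such blocks.

The basis generating polynomial of a matroid is log-concave on the positive orthant [3]. At the point $(e^{y_i})_i$, the Hessian of its logarithm is congruent to $\Gamma(y)-\operatorname{diag}(m)$, where $m$ is the tilted mean. Hence $\Gamma(y)\preceq I$. ∎

**Theorem 5.** The block counts add up to the stratum count. Given the splitting, let $\pi'$ and $\Sigma'$ be the mean and covariance of independent complete randomization within blocks. A block of size $b$ with count $1\le a<b$ has nonzero eigenvalues $a(b-a)/(b(b-1))\ge1/(2B)$, and the other blocks are deterministic. So Conditions 1 and 2 hold with the stated parameters.

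Averaged over the splitting, independent randomization within blocks is the original design, by exchangeability. Therefore

$$
\mathbb E\pi'=\pi,\qquad\mathbb E\Sigma'+\operatorname{Cov}[\pi']=\Sigma .
$$

Under CORTEX, $W$ has conditional mean $\pi'$, which proves unbiasedness.

Both $\operatorname{Cov}[\pi']$ and $\Sigma$ are block diagonal over strata, and on each stratum both are multiples of the centering matrix. Their diagonal entries are respectively at most $B^{-2}$ and at least $\rho/2$. Thus $\operatorname{Var}[u^T\pi']\le2V_{\rm B}/(\rho B^2)$.

Apply (10) conditionally on the splitting, with the coefficient $\beta$ of the original design. Average using Minkowski's inequality and $\mathbb E\Sigma'\preceq\Sigma$. As in the proof of Theorem 3, the expected conditional variance is at most

$$
\left\{q(1-R^2+7\delta)+\frac{sBh_0}{2\varepsilon}R^2\right\}V_{\rm B}.
$$

The law of total variance completes the proof. ∎
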